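# The Multi-Query Plateau in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) method can evaluate many points in one iteration, and one would like to know how many iterations the extra evaluations save. Lin, Song and Xu (2025) studied this allocation problem by comparing upper bounds for two gradient estimators. The optimal total number of queries has since been determined, but that number does not give the trade-off with iterations.

We determine the trade-off, up to logarithmic factors, over all randomized algorithms with exact function values. For convex quadratics in dimension $d$ with condition parameter $\kappa$, an allocation $q_1,\dots,q_T$ suffices exactly when $\sum_t\min\{q_t/d,1\}\gtrsim\sqrt\kappa$ or $\sum_tq_t\gtrsim d^2$. One of two classic algorithms, acceleration or interpolation, is therefore always near-optimal. Raising the query size from $d$ to nearly $d^2/\sqrt\kappa$ saves essentially no iterations. For subquadratic budgets, the same criterion holds for all smooth convex functions. We also find the dimension-free trade-off for quadratics of bounded effective dimension, where intermediate query sizes matter and cube-root and fifth-root laws appear.

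## 1. Introduction

ZO optimization uses only function values. Its methods range from one random direction per step (Nesterov & Spokoiny, 2017) to interpolation of a full quadratic model. Evaluations within an iteration can run in parallel, while iterations cannot. The way a budget is divided among iterations therefore determines the running time.

Lin et al. (2025) posed this as the query allocation problem. They analyzed simple averaging (ZO-Avg) and projection onto the sampled subspace (ZO-Align), with at most $d$ directions per step. Their bounds favor one direction for ZO-Avg and, in the strongly convex case, all $d$ directions for ZO-Align. They concluded that intermediate query sizes play no role.

These comparisons leave two questions open. (1) What is an allocation worth to the best possible algorithm? A batch of more than $d$ queries can measure curvature, build a preconditioner or advance many Krylov sequences, so one might expect a gradual transition from gradient methods to Newton's method. (2) What replaces $d$ when the ambient dimension is enormous but the Hessian spectrum decays?

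We answer both, up to logarithmic factors. Our contributions are as follows:

- We characterize the allocations that suffice for convex quadratics, for every $d$ and $\kappa$ (Theorem 4.1). The expected gradual transition does not occur: about $\sqrt\kappa$ iterations are needed until the budget is nearly large enough to read the whole Hessian.
- The same characterization holds for all smooth convex functions when the budget is below $d^2/\operatorname{polylog}d$.
- We determine the optimal number of iterations at every query size for quadratics of bounded effective dimension (Theorem 5.1). It is attained by ZO-Avg with long memory, combined with interpolation on a random subspace.

## 2. Related Work

**Total query complexity.** Wu et al. (2026) proved exact-value lower bounds for deterministic methods. The closest result to ours is that of Dorn et al. (2026): randomized minimization of convex quadratics takes $\Theta(d\min\{d,\sqrt\kappa\})$ values, with no logarithmic loss. Dividing by the query size $q$ gives an iteration bound that is tight for $q\le d$ but deteriorates beyond it. At $\kappa=d$ and $q=d^{1.49}$, it gives $d^{0.01}$ iterations. We show that the answer is $d^{1/2}$, up to logarithms.

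**Lower bounds on iterations.** Nemirovski (1994) and Diakonikolas & Guzmán (2020) allow polynomially many queries per round. Their objectives are non-quadratic, and the smooth bounds require a dimension that is a sufficiently large polynomial in $\kappa$. Loginov et al. (2026) study rounds for highly smooth objectives. For quadratics, Lemma A.9 of Novoselov et al. (2026) covers batches of $O(d/\kappa)$ points. Kacham & Woodruff (2023) prove nearly logarithmic round bounds for matrix recovery from subquadratically many linear measurements. Arjevani & Shamir (2015) prove distributed round bounds under a span assumption, and an $\Omega(d^2)$-bit bound for one unrestricted round.

**Effective dimension.** Malladi et al. (2023) and Yue et al. (2023) give rates in terms of $\operatorname{tr}H$ or $\operatorname{tr}H^{1/2}$, where $H$ is the Hessian. Ye & Luo (2026) analyze batches of size about $\operatorname{tr}H/\|H\|$.

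**Borrowed techniques.** We adapt density restoration from communication complexity (Göös et al., 2017), which Mao et al. (2025) applied to pointer chasing. Amplifying a moment gap by multiplication is standard for unitary designs (Brandão et al., 2016). Hiding exact measurements behind a Gaussian perturbation appears in Kacham & Woodruff (2023). Our fractional-order momentum follows the idea of corner gradient descent (Yarotsky, 2025).

In contrast to these works, we obtain matching bounds in the query size and the number of iterations together, with no relation assumed between $d$ and $\kappa$.

## 3. ZO Algorithms: From Fixed Estimators to Arbitrary Aggregation

### 3.1 Preliminaries

An *allocation* is a list of positive integers $q_1,\dots,q_T$. At iteration $t$, an algorithm chooses any $q_t$ points and receives their exact function values. At the end it outputs $\hat x$. Its choices are Borel functions of a random seed and the earlier answers. Memory and computation are unrestricted.

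Consider an $L$-smooth convex function with a minimizer within distance $R_0$ of the origin, and a target error $\varepsilon$. We rescale to $R_0=1$ and $\varepsilon=1/8$. The smoothness constant becomes $\kappa=LR_0^2/(8\varepsilon)$, and we assume $\kappa\ge1$.

Let $\mathcal Q(d,\kappa)$ be the class of quadratics on $\mathbb R^d$ with Hessian $0\preceq H\preceq\kappa I$ and a minimizer of norm at most 1. An algorithm *solves* a class if $\mathbb Ef(\hat x)-f^*\le1/8$ for every member $f$.

The letters $c,C$ denote positive absolute constants, and $\Pi_X$ is the orthogonal projection onto $X$.

### 3.2 Two Classic Algorithms

The first algorithm feeds full-subspace finite differences to Nesterov's accelerated method. The second interpolates all coefficients of the quadratic. Define

$$K=\sum_{t=1}^Tq_t,\qquad N=\sum_{t=1}^T\min\Big\{\frac{q_t}d,1\Big\}.$$

**Proposition 3.1.** *If $N\ge14\sqrt\kappa$ or $K\ge(d+1)(d+2)/2$, the allocation suffices to solve $\mathcal Q(d,\kappa)$. The first condition suffices for all $\kappa$-smooth convex functions with a minimizer of norm at most 1.*

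*Proof.* See Appendix B.1.

### 3.3 Averaging with Long Memory

For a quadratic $g$, central differences give the ZO-Avg estimator exactly:

$$\hat g(x)=\frac1q\sum_{i=1}^q\langle u_i,\nabla g(x)\rangle u_i,\qquad u_i\sim\mathcal N(0,I).$$

Given parameters $\gamma,\tau>0$ and $a\in(1,2)$, we use the update

$$x_t=x_0-\sum_{s<t}w_{t-s}\big(\hat g(x_s)+\gamma x_s\big),\qquad \sum_{j\ge1}w_jz^j=\frac z{\tau^a(1-z)^a}.\tag{1}$$

The order $a=1$ would give gradient descent, and $a=2$ would give undamped momentum. We take $a$ slightly below 2, so that each eigendirection is damped in proportion to its own frequency.

**Proposition 3.2.** *Let $g$ be a convex quadratic with a minimizer of norm at most 1. Suppose that, for a known $M\ge2$, its Hessian eigenvalues satisfy*

$$\lambda_i\le M^2,\qquad\sum_i\min\{\lambda_i,\sqrt{\lambda_i}\}\le qM.$$

*Then (1), with restarts, reaches expected error $1/64$ in $O(M\log^5M)$ steps.*

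*Proof.* See Appendix B.2.

## 4. The Minimax Allocation Dichotomy

### 4.1 Optimal Query Allocation

Our main result is the converse of Proposition 3.1.

**Theorem 4.1.** *Let $d\ge1$ and $\kappa\ge1$. Suppose an algorithm solves $\mathcal Q(d,\kappa)$, or just its subclass with $H\succeq I$. Then its allocation satisfies*

$$N\ge\frac{c\sqrt\kappa}{\log^{15}(2d)}\qquad\text{or}\qquad K\ge\frac{c\,d^2}{\log^{15}(2d)}.$$

*Proof.* See Appendix B.3.

With $q$ queries per iteration, the optimal number of iterations is therefore

$$\widetilde\Theta\Big(1+\min\Big\{\sqrt\kappa\Big(1+\frac dq\Big),\ \frac{d^2}q\Big\}\Big),$$

where $\widetilde\Theta$ hides powers of $\log(2d)$. The lower bound passes to every larger function class. Below the quadratic budget, $N\gtrsim\sqrt\kappa$ is thus necessary and sufficient for general smooth convex functions, up to logarithms.

### 4.2 The Hard Instance

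The hard quadratic encodes a linear system in a product of random unitary matrices. For large $d$, set

$$\ell=\lceil7\log_2d\rceil,\quad p=\lceil6\ell\log_2d\rceil,\quad m=\Big\lfloor\frac d{4p}\Big\rfloor,\quad h=\Big\lfloor\frac{c_1m}{(\ell\log d)^2}\Big\rfloor,$$

where the constant $c_1$ is fixed in Lemma A.1. Player $i\le2p$ holds an independent Haar matrix $U_i\in\mathrm U(m)$. The first $p$ players form team A and the rest form team B. Write

$$A=U_p\cdots U_1,\qquad B=U_{2p}\cdots U_{p+1},\qquad W=BA.$$

The players write on a public blackboard, in *stages*. A stage begins with a *short exchange* of at most $h$ bits among all players. Then team A writes, and then team B writes. The output is a function of the blackboard.

**Proposition 4.2.** *There is $c_2>0$ such that the following holds for large $d$. Let $b\in\mathbb C^m$ be a unit vector, and let $\rho\in(0,1)$ satisfy $J:=1/(1-\rho)\le5m/\log^2d$. If a deterministic protocol writes at most $c_2hm$ bits in $S$ stages, with $1\le S\le c_2J$, then its output $v$ satisfies*

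$$\Pr\big(\|(I-\rho W)v-b\|\le1/d\big)<0.9.$$

*Proof.* See Appendix B.4.

In the proof, each player reveals the subspaces about which too much is known. What remains of that player's matrix is only roughly Haar distributed, and its bias could accumulate over $J$ stages. Multiplying $p$ independent remainders makes the bias of every low-degree moment at most $2^{-p}$. The two teams catch up with each other's revelations in turn, so each new block of $W$ passes through one such nearly unbiased product.

### 4.3 The Multi-Query Plateau

The convex bound of Lin et al. (2025) for ZO-Avg depends on $\sum_tq_t/(q_t+d+1)$, which is within a factor 3 of $N$. Theorem 4.1 shows that this saturating sum limits every algorithm with a subquadratic budget. In the worst case, diminishing returns come from the oracle itself, and no aggregation rule removes them.

For $\kappa\ll d^2$ there are three regimes. The iteration count falls like $1/q$ until $q=d$. It then stays near $\sqrt\kappa$ until $q\approx d^2/\sqrt\kappa$. After that, interpolation takes over.

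## 5. High-Dimensional Regime

For $\alpha\in(0,1]$ and $r\ge1$, let $\mathcal Q_{\alpha,r}(d,\kappa)$ consist of the members of $\mathcal Q(d,\kappa)$ with $\operatorname{tr}H^\alpha\le r\kappa^\alpha$. This is a bound on the effective dimension of Yue et al. (2023). It implies that the $i$-th largest eigenvalue is at most

$$\kappa_i=\kappa\min\{1,(r/i)^{1/\alpha}\}.$$

**Theorem 5.1.** *Let $d_*=\min\{d,\lfloor r\kappa^\alpha\rfloor\}$ and*

$$\Psi=1+\max_{1\le i\le d_*}\min\Big\{\sqrt{\kappa_i}\Big(1+\frac iq\Big),\ \frac{i^2}q\Big\}.$$

*For every $q\ge1$, the least number of iterations with $q$ queries each that solves $\mathcal Q_{\alpha,r}(d,\kappa)$ lies between $c\Psi/\log^{15}(2r\kappa)$ and $C\Psi\log^7(2r\kappa)$.*

*Proof.* See Appendix B.5.

To evaluate $\Psi$, take $\alpha\ge1/2$ and $d\ge n:=r\kappa^\alpha$. Then $\max_{i\le d_*}i\sqrt{\kappa_i}\asymp n$. Balancing $i^2/q$ against $(n/i)^{1/(2\alpha)}$ gives

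$$\Psi\asymp1+\frac nq+\min\Big\{\sqrt\kappa,\ \Big(\frac{n^2}q\Big)^{1/(1+4\alpha)}\Big\}.$$

| Constraint | Optimal iterations | Linear speedup until $q\approx$ |
|---|---|---|
| $\operatorname{tr}H^{1/2}\le r\sqrt\kappa$ | $1+r\sqrt\kappa/q+\min\{\sqrt\kappa,(r^2\kappa/q)^{1/3}\}$ | $\max\{r,(r\sqrt\kappa)^{1/2}\}$ |
| $\operatorname{tr}H\le r\kappa$ | $1+r\kappa/q+\min\{\sqrt\kappa,(r^2\kappa^2/q)^{1/5}\}$ | $\max\{r\sqrt\kappa,(r\kappa)^{3/4}\}$ |

The last column identifies an intermediate query size that does not depend on $d$. Up to logarithms, smaller batches take more iterations without saving queries, and larger batches necessarily use more queries.

## 6. Conclusions

For unrestricted convex quadratics, every allocation is used near-optimally by acceleration or by interpolation. Under bounded effective dimension, the optimal method combines the two.

Our logarithmic factors are not optimized. Interpolation and the upper bound of Theorem 5.1 use the quadratic structure. We do not settle general convex functions beyond the quadratic budget, nor the non-convex and stochastic settings.

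# Appendix

## A. Behavior of Nearly Haar Matrices

Throughout this appendix, $d$ is large and $\ell,p,m,h,\rho,J,b$ are as in Section 4.2.

Haar measure on $\mathrm U(n)$, with the Frobenius metric, satisfies a logarithmic Sobolev inequality with constant $6/n$ (Meckes & Meckes, 2013). By the Herbst argument and the variational formula for relative entropy, every 1-Lipschitz $F$, every real $s$ and every law $\mu$ satisfy

$$\mathbb E_{\rm Haar}e^{s(F-\mathbb E_{\rm Haar}F)}\le e^{Cs^2/n},\qquad|\mathbb E_\mu F-\mathbb E_{\rm Haar}F|\le C\sqrt{\mathrm{KL}(\mu\|{\rm Haar})/n}.\tag{2}$$

### A.1 Products of Dense Matrices

For a complex subspace $X$, let $\mathrm{KL}_X(\mu)$ be the relative entropy of the law of $U|_X$ under $\mu$ with respect to its law under Haar measure. Call $\mu$ *dense* if $\mathrm{KL}_X(\mu)\le4h\dim X$ for every $X$.

Call a random unitary matrix *nearly Haar* if every monomial of degree at most $2\ell$ in the real and imaginary parts of its entries has mean within $2^{-p}$ of the Haar mean.

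**Lemma A.1.** *If $c_1$ is small enough and $m/2\le n\le m$, then a product of independent elements of $\mathrm U(n)$, at least $p$ of which have dense laws, is nearly Haar.*

*Proof.* View each matrix as an orthogonal map of $\mathbb R^{2n}$. Fix $1\le k\le2\ell$, unit tensors $x,y\in(\mathbb R^{2n})^{\otimes k}$ and a dense law $\mu$. Put $F(U)=\langle y,U^{\otimes k}x\rangle$.

Let $\Sigma_a$ be the partial trace of $xx^\top$ over all factors except the $a$-th, and let $\Sigma=k^{-1}\sum_a\Sigma_a$. Then $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=1$. Replacing one tensor factor at a time and applying Cauchy–Schwarz gives

$$|F(U)-F(U')|\le k\big[\operatorname{tr}\big((U-U')\Sigma(U-U')^\top\big)\big]^{1/2}.$$

Choose complex subspaces $0=X_0\subset\dots\subset X_s=\mathbb C^n$ such that $X_i$ contains the top $n_i=\dim X_i$ eigenvectors of $\Sigma$. Take $n_i=\min\{2^i-1,\lfloor n/2\rfloor\}$ until $\lfloor n/2\rfloor$ is reached, and then $n_s=n$. Thus $s=O(\log d)$, $n_{i-1}\le n/2$ and $n_i\le2(n_{i-1}+1)$.

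The eigenvalues of $\Sigma$ after the first $n_{i-1}$ are at most $2/n_i$. Among matrices that agree on $X_{i-1}$, the function $F$ is therefore $2k/\sqrt{n_i}$-Lipschitz in the complex Frobenius norm.

Let $\mu^{(i)}$ draw $U|_{X_i}$ from $\mu$ and complete it by Haar measure. Then $\mu^{(0)}$ is Haar and $\mu^{(s)}=\mu$. The laws $\mu^{(i-1)}$ and $\mu^{(i)}$ have the same marginal on $U|_{X_{i-1}}$. Given this restriction, the first is Haar on an isometric copy of $\mathrm U(n-n_{i-1})$. By the chain rule, the conditional relative entropy of the second has mean at most $\mathrm{KL}_{X_i}(\mu)\le4hn_i$. By (2) and Jensen's inequality,

$$|\mathbb E_{\mu^{(i)}}F-\mathbb E_{\mu^{(i-1)}}F|\le Ck\sqrt{h/m}.$$

Let $P=\mathbb E_{\rm Haar}U^{\otimes k}$, which is an orthogonal projection. Summing over $i$ and taking $c_1$ small gives $\|\mathbb E_\mu U^{\otimes k}-P\|\le1/2$.

For any law, the operator $E=\mathbb EU^{\otimes k}$ satisfies $EP=PE=P$ and $\|E-P\|\le1$. For independent factors, $\prod_iE_i-P=\prod_i(E_i-P)$ thus has norm at most $2^{-p}$. Each monomial of degree $k$ is, up to sign, an entry of $U^{\otimes k}$. ∎

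### A.2 Revealing One Block

Let $\bar W$ be a fixed partial isometry of $\mathbb C^m$ with initial space $V$. Define

$$D=I-\bar W^*\bar W,\quad D_*=I-\bar W\bar W^*,\quad R=(I-\rho\bar W)^{-1},\quad\Gamma=R+R^*-I.$$

Let $G$ map $\operatorname{ran}D$ unitarily onto $\operatorname{ran}D_*$ and vanish on $V$. Assume that it is nearly Haar in some fixed orthonormal bases.

A *forward block* is $\Delta=G\Pi_X$ for a fixed $X\subseteq\operatorname{ran}D$. A *backward block* is $\Delta=\Pi_YG$ for a fixed $Y\subseteq\operatorname{ran}D_*$. Let $j$ be the rank of $\Delta$, and put $R'=(I-\rho(\bar W+\Delta))^{-1}$.

**Lemma A.2.** *We have $\Gamma\succeq0$. If $\dim V+j\le cm$ for a small enough absolute constant $c$, then*

$$\|\mathbb ER'-R\|\le d^{-10},\qquad\mathbb E\|(R'-R)b\|^2\le C\,(b^*\Gamma b)\,\frac{\operatorname{tr}\Gamma+J(j+\ell)}m+d^{-10}.$$

*Proof.* **Deterministic bounds.** Both resolvents have norm at most $J\le d$. Put

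$$\xi=DRb,\qquad\Theta=\rho DRD_*,\qquad\Lambda=D_*R^*RD_*.$$

Expanding the products shows that

$$\Gamma=R^*(I-\rho^2\bar W^*\bar W)R=R(I-\rho^2\bar W\bar W^*)R^*.$$

Hence $\Gamma\succeq0$, $\|\xi\|^2\le b^*\Gamma b$ and $\operatorname{tr}\Lambda\le\operatorname{tr}\Gamma$.

For $w\in\operatorname{ran}D_*$, the vector $x=Rw$ is the orthogonal sum $w+\rho\bar Wx$. Thus $\|x\|^2=\|w\|^2+\rho^2\|(I-D)x\|^2$, which gives $\|\Theta\|\le1$ and $\|\Lambda\|\le J$.

**A moment bound.** For fixed $0\preceq Q\preceq\lambda I$ and a fixed subspace $X'$,

$$\mathbb E\|Q^{1/2}G\Pi_{X'}\|^{2\ell}\le\Big(C\,\frac{\operatorname{tr}Q+\lambda(\dim X'+\ell)}m\Big)^\ell.\tag{3}$$

First suppose that $G$ is Haar. For a unit vector $x$, the function $\|Q^{1/2}Gx\|$ is $\sqrt\lambda$-Lipschitz and has mean at most $\sqrt{2\operatorname{tr}Q/m}$. Then (3) follows from (2) and a union bound over a $1/2$-net of the unit sphere of $X'$, of size at most $25^{\dim X'}$.

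In general, $\operatorname{tr}[(\Pi_{X'}G^*QG\Pi_{X'})^\ell]$ lies between the power in (3) and $m$ times that power. It is a polynomial of degree $2\ell$ whose coefficients have absolute sum at most $(4\lambda m^4)^\ell$. Its mean therefore differs from the Haar mean by at most $2^{-p}(4\lambda m^4)^\ell\le(\lambda/m)^\ell$. Since $m\le2^\ell$, this proves (3).

Let $\omega=\|\Pi_X\Theta G\Pi_X\|$ for a forward block and $\omega=\|\Pi_YG\Theta\Pi_Y\|$ for a backward block. In both cases $\|\Delta(\Theta\Delta)^i\|\le\omega^i$. Also $\omega\le\|\Pi_{Y'}G\Pi_{X'}\|$ for fixed subspaces of dimension at most $j$, namely $(X',Y')=(X,\Theta^*X)$ or $(\Theta Y,Y)$. By (3), $\mathbb E\omega^{2\ell}\le16^{-\ell}$. Consequently $\mathbb E\omega^\ell$ and $\Pr(\omega>1/2)$ are both at most $4^{-\ell}\le d^{-14}$.

**The mean.** Since $\Delta=D_*\Delta D$, iterating the resolvent identity gives

$$R'-R=\sum_{i=0}^{\ell-1}\rho R\Delta(\Theta\Delta)^iR+\rho R\Delta(\Theta\Delta)^\ell R'.$$

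The last term has expected norm at most $d^{-12}$. Every other term has Haar mean zero, by invariance under $G\mapsto e^{\mathrm i\theta}G$. Counting coefficients as above, its actual mean has norm at most $d^3(2m^2)^\ell2^{-p}$. These bounds sum to at most $d^{-10}$.

**The second moment.** The event $\omega>1/2$ contributes at most $4d^{-12}$, so assume $\omega\le1/2$. Let $u=\Delta R'b\in\operatorname{ran}D_*$. Then $(R'-R)b=\rho Ru$ and $u=\Delta(\xi+\Theta u)$. Hence $u=\sum_{i\ge0}\Delta(\Theta\Delta)^i\xi$.

- For a forward block, $u=G\Pi_X\psi$ with $\|\psi\|\le2\|\xi\|$. Thus $\|Ru\|^2\le4\|\xi\|^2\|\Lambda^{1/2}G\Pi_X\|^2$.
- For a backward block, $\|u\|\le2\|\Pi_YG\xi\|$. Thus $\|Ru\|^2\le4J\|\Pi_YG\xi\|^2$.

Apply (3) and Jensen's inequality, with $(Q,X')=(\Lambda,X)$ or $(\Pi_Y,\operatorname{span}\xi)$ respectively. ∎

## B. Proofs

### B.1 Proof of Proposition 3.1

Group consecutive iterations, closing a group as soon as it has $2d$ queries. A complete group contributes less than 3 to $N$, and the leftover contributes less than 2. If $N\ge14\sqrt\kappa$, there are $n\ge4\sqrt\kappa$ complete groups.

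Each group supplies one gradient by central differences. The accelerated method has error at most $2\kappa/(n+1)^2<1/8$ (Beck & Teboulle, 2009). The differences are exact for quadratics. For $\kappa$-smooth functions, their error tends to zero uniformly with the difference step, and so does its effect on $n$ iterations.

Finally, a quadratic is determined by its values at $0$, $\pm e_i$ and $e_i+e_j$ for $i<j$. ∎

### B.2 Proof of Proposition 3.2

Take $\gamma=1/256$, $\eta=1/(2\log_2M)$, $a=2-\eta$ and $\tau=C_0M/\eta^2$, with $C_0$ large. Let $x_\gamma$ minimize $g(x)+\gamma\|x\|^2/2$. Then $\|x_\gamma\|\le1$, $\|\nabla g(x_\gamma)\|\le\gamma$ and $g(x_\gamma)-g^*\le\gamma/2$. Define

$$\mathcal E(x)=(x-x_\gamma)^\top H(H+\gamma I)(x-x_\gamma).$$

The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ gives

$$\|\nabla g(x)\|^2\le2\mathcal E(x)+2\gamma^2,\qquad g(x)-g^*\le\mathcal E(x)/\gamma+\gamma.\tag{4}$$

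The errors $\zeta_t=\hat g(x_t)-\nabla g(x_t)$ are martingale differences. Their conditional covariance is $(\nabla g\nabla g^\top+\|\nabla g\|^2I)/q\preceq2\|\nabla g(x_t)\|^2I/q$.

**Transfer functions.** Let $\phi(z)=\tau^a(1-z)^a/z$. Consider an eigendirection with eigenvalue $\lambda$, and put $\sigma=\lambda+\gamma\in[\gamma,2M^2]$. By (1), the formal generating series of this coordinate of $x_t-x_\gamma$ is

$$e(z)=\frac{\phi(z)}{(1-z)(\sigma+\phi(z))}\,e_0-\frac{\zeta(z)}{\sigma+\phi(z)}.\tag{5}$$

We claim that $|\sigma+\phi(z)|\ge\eta(\sigma+|\phi(z)|)/4$ for $0<|z|\le1$.

If $\operatorname{Re}z<0$, then $|\phi|\ge\tau^a\ge2\sigma$, which suffices. Otherwise, by symmetry, let $\theta=\arg z\in[0,\pi/2]$ with $z\ne1$. The triangle with vertices $0,1,z$ gives $0\le-\arg(1-z)\le(\pi-\theta)/2$. Hence

$$|\arg\phi|\le\theta+a(\pi-\theta)/2\le\pi-\eta\pi/4.$$

It follows that $|\sigma+\phi|\ge(\sigma+|\phi|)\sin(\eta\pi/8)$, proving the claim.

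Both multipliers in (5) are therefore analytic in the unit disc and continuous on its closure. On the circle, $|\phi(e^{\mathrm i\theta})|\asymp(\tau|\theta|)^a$. Our choice of $\eta$ gives $\sigma^{1/a}\asymp\sqrt\sigma$. Apply Parseval's identity and split the integral at $|\theta|=\sigma^{1/a}/\tau$. The sums of squared coefficients of the two multipliers are at most

$$\frac{C\tau}{\eta^2\sqrt\sigma}\qquad\text{and}\qquad\frac C{\eta^2\tau\sigma^{3/2}}.$$

**Contraction.** Weight each eigendirection by $\lambda\sigma$ and use orthogonality of martingale differences. For every $n$,

$$\sum_{t<n}\mathbb E\mathcal E(x_t)\le\frac{C\tau}{\eta^2}\mathcal E(x_0)+\Big[\frac C{q\eta^2\tau}\sum_i\frac{\lambda_i}{\sqrt{\lambda_i+\gamma}}\Big]\sum_{t<n}\mathbb E\|\nabla g(x_t)\|^2.$$

The sum over $i$ is at most $16qM$, so the bracket is at most $1/4$ for large $C_0$. By (4),

$$\sum_{t<n}\mathbb E\mathcal E(x_t)\le C\tau\eta^{-2}\mathcal E(x_0)+n\gamma^2.$$

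For a suitable $n=O(M\log^4M)$, the average iterate has expected $\mathcal E$ at most $\mathcal E(x_0)/2+\gamma^2$. Restart from that average. Since $\mathcal E(0)\le2M^4$, after $O(\log M)$ restarts we have $\mathbb E\mathcal E\le3\gamma^2$. By (4), the expected error is at most $4\gamma=1/64$. ∎

### B.3 Proof of Theorem 4.1

We use Proposition 4.2, which is proved independently in B.4.

**Parameter range.** Take $f(x)=\|x-x^*\|^2/2$ with $x^*$ uniform on the unit sphere. Each query reveals one linear functional of $x^*$. The component of $x^*$ orthogonal to the queries has conditional mean zero and expected squared norm at least $1-K/d$. Solving this family requires $K\ge3d/4$, and hence $N\ge3/4$. This proves the theorem for bounded $d$ and for $\sqrt\kappa\le C\log^2d$.

It remains to prove the alternative with exponent 13 when

$$C\log^2d\le\sqrt\kappa\le3d/\log^2d.$$

Indeed, for larger $\kappa$ we apply that result at the upper endpoint and use $K\ge dN$.

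Set $\delta=3/\sqrt\kappa$ and $\rho=(1-\delta)^{2p}$. Since $2p\delta\le1$, we have $1/(2p\delta)\le J\le1/(p\delta)$. In particular, $2/c_2\le J\le5m/\log^2d$.

**Amplification.** One run has error at most $1/4$ with probability at least $1/2$. When $H\succeq I$, this error implies $\|\hat x-x^*\|^2\le1/2$. Make $O(\log d)$ independent runs, evaluate their outputs, and keep the best. Then translate, rescale and repeat $O(\log d)$ times.

For every quadratic with $\delta^2I\preceq H\preceq9I$ and $\|x^*\|\le2d$, the resulting algorithm has error at most $d^{-4}$ with probability at least $0.99$. Its allocation $(q'_t)$ has $K'\le CK\log^2d$ and $N'\le CN\log^2d$.

**The objective.** Write $x\in\mathbb R^d$ as $(x_1,\dots,x_{2p},x')$, with $x_i\in\mathbb C^m$ and leftover coordinates $x'$. Put $x_0=x_{2p}$ and

$$f_U(x)=\sum_{i=1}^{2p}\big\|x_i-(1-\delta)U_ix_{i-1}-\mathbf 1_{\{i=2p\}}b\big\|^2+\|x'\|^2.$$

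The map $(x_i)_i\mapsto(U_ix_{i-1})_i$ is unitary. The Hessian of $f_U$ therefore lies between $2\delta^2I$ and $8I$, its minimum is zero, and $\|x\|\le(1+\sqrt{f_U(x)})/\delta$. Substituting the residuals around the cycle gives

$$\|(I-\rho W)x_{2p}-b\|^2\le2p\,f_U(x).\tag{6}$$

Let $\varphi(x)$ list the monomials of degree at most 2, and let $Z$ be an independent standard Gaussian vector of the same length. The hard objective is

$$f(x)=f_U(x)+d^{-8}\langle Z,\varphi(x)\rangle.$$

With probability at least $0.99$, $\|Z\|\le10d$. On this event the Hessian of $f$ lies between $\delta^2I$ and $9I$. Since $\|\varphi(x)\|\le1+\|x\|^2$, we also have $|f-f_U|\le d^{-4}(1+f_U)$ everywhere. Thus every $d^{-4}$-minimizer of $f$ satisfies $f_U\le d^{-3}$ and has norm at most $2d$. By (6), the amplified algorithm yields $v=\hat x_{2p}$ with $\|(I-\rho W)v-b\|\le1/d$ with probability at least $0.98$.

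**From values to bits.** The coefficient vector of $f_U$ has the form $\theta=\theta_0+\sum_i\theta_i(U_i)$, where $\theta_0$ is known and $\|\theta_i\|\le d$.

Apply Gram–Schmidt to the vectors $\varphi(x)$ of the successive queries, discarding dependent ones. This gives orthonormal vectors $e_1,e_2,\dots$, and those of an iteration are known before it begins. The answers are equivalent to

$$y_j=\langle e_j,\theta\rangle+d^{-8}\langle e_j,Z\rangle.$$

Given $U$, the seed and the earlier answers, $\langle e_j,Z\rangle$ is standard normal.

The players simulate $y_j$ as follows. Player $i$ writes $\langle e_j,\theta_i\rangle$ rounded to a multiple of $d^{-12}$, and the Gaussian term is drawn from public randomness. This costs $\beta=O(p\log d)$ bits per query.

Each conditional mean changes by at most $d^{-11}$, and there are at most $d^2$ vectors $e_j$. By the chain rule, the true and simulated joint laws of $U$, the seed and the answers have relative entropy at most $d^{-4}$. By Pinsker's inequality, the simulation succeeds with probability at least $0.9$. Fix the public randomness so that this still holds.

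**From iterations to stages.** Call an iteration *long* if $\beta q'_t>h/2$. Put consecutive iterations into a short exchange until the next one is long or would take the total above $h$ bits. If it is long, perform it in the two team turns of the same stage. Then start a new stage.

Every stage except the last contains a long iteration or more than $h/2$ bits of other iterations. Hence

$$S\le1+\frac2h\sum_t\min\{\beta q'_t,h/2\}\le1+\frac{2\beta dN'}h.$$

Proposition 4.2 forces $\beta K'>c_2hm$ or $S>c_2J$. We have $m\asymp d/\log^2d$, $h\asymp d/\log^6d$, $\beta=O(\log^3d)$ and $J\asymp\sqrt\kappa/\log^2d$. Therefore $K'\ge cd^2/\log^{11}d$ or $N'\ge c\sqrt\kappa/\log^{11}d$. Undoing the amplification gives exponent 13. ∎

### B.4 Proof of Proposition 4.2

We let the players publish extra information, which the protocol ignores. Every announcement is a function of one player's matrix and the public record. Given the record, the matrices therefore remain independent.

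**Opening subspaces.** Each $U_i$ is public on a public subspace $V_i$, initially zero. Within a team we maintain $V_{i+1}=U_iV_i$. A team *opens* a public subspace at a position in its chain by publishing its matrices on the successive images of that subspace, and their inverses on the subspace and its successive preimages, one player at a time.

The *remainder* of $U_i$ is its restriction $V_i^\perp\to(U_iV_i)^\perp$, written in public orthonormal bases. Let $\mu_i$ be its conditional law. In the middle of the chain, put $M_A=U_pV_p$ and $M_B=V_{p+1}$.

**Restoration.** Call $\mu$ *robust* if $\mu(\cdot\mid E)$ is dense whenever $\mu(E)>e^{-h}$. Haar measure is robust, since such conditioning creates relative entropy less than $h$.

A team *restores* itself by repeating the following trial until all its members have robust laws. Choose a member $i$, an event $E$ and a subspace $X\subseteq V_i^\perp$ with

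$$\mu_i(E)>e^{-h},\qquad\mathrm{KL}_X(\mu_i(\cdot\mid E))>4h\dim X.$$

Player $i$ announces whether $E$ holds. If it does, the team opens $X$.

Each trial succeeds with probability greater than $e^{-h}$, and at most $m$ trials can succeed. Restoration thus ends almost surely. The inequalities are strict and relative entropy is lower semicontinuous, so $(E,X)$ can be chosen measurably from a countable family.

**The augmented stages.** Each stage now runs as follows.

1. The short exchange takes place.
2. Team A *catches up* by opening $M_B\ominus M_A$. It then writes its messages and restores itself.
3. Team B catches up by opening $M_A\ominus M_B$. It then writes its messages and restores itself.

By induction, every stage starts with $M_A\subseteq M_B$ and all laws robust, and $M_B\subseteq M_A$ holds before step 3. We append a final stage in which team A opens the output $v$ at the input of $U_1$, in place of writing messages.

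**Few directions are opened.** Let $\mathcal D=\sum_i\mathrm{KL}(\mu_i\|{\rm Haar})$. An announcement with finitely many outcomes increases $\mathcal D$ in expectation by its entropy. Publishing $U_i$ or $U_i^{-1}$ on a public subspace decreases $\mathcal D$ in expectation by the relative entropy of the published part. This is the chain rule, since a Haar matrix conditioned on such a restriction has a Haar remainder.

Let $\nu$ be the total dimension opened in trials. A trial with $\pi=\mu_i(E)$ and $j=\dim X$ increases $\nu$ by $\pi j$ in expectation. Its expected effect on $\mathcal D$ is at most

$$\pi\log(e/\pi)-4\pi hj\le-2\pi hj.$$

Thus $\mathcal D+2h\nu$, minus the number of protocol bits written, is a supermartingale that starts at zero and is bounded below. Fatou's lemma gives

$$\mathbb E\nu\le c_2m/2.\tag{7}$$

At all times, $M_A$ and $M_B$ have dimension at most $\nu+1$.

**Each catch-up reveals a nearly Haar block.** Call a short exchange *typical* if its outcome had conditional probability greater than $e^{-h}$. An exchange is atypical with probability at most $(2/e)^h$. An outcome conditions each $\mu_i$ on an event $E_i$ and has probability $\prod_i\mu_i(E_i)$. After a typical exchange, robustness therefore makes every $\mu_i$ dense. Step 2 does not alter the laws of team B, so each team is dense when it catches up.

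Put $M=M_A\cap M_B$, $V=A^{-1}M$ and $\bar W=W\Pi_V$. These are public, and they change only at catch-ups. Just before a catch-up, $G=W-\bar W$ acts as the composition

$$V^\perp\xrightarrow{\ A\ }M^\perp\xrightarrow{\ B\ }(WV)^\perp.$$

The factor belonging to the team that catches up is the product of its $p$ remainders. The other factor is independent of it. If the exchange was typical and $\dim V\le m/2$, Lemma A.1 shows that $G$ is nearly Haar given the record.

A catch-up by B adds to $\bar W$ the forward block with $X=A^{-1}(M_A\ominus M_B)$. A catch-up by A adds the backward block with $Y=B(M_B\ominus M_A)$. In each case the subspace is public beforehand.

**The known resolvent stays small.** Fix a small constant $c_0$, and use the notation of Appendix A.2. Let $\Phi=b^*\Gamma b+\operatorname{tr}\Gamma/m$. It is nonnegative and starts at 2. Stop before a catch-up if any of the following holds:

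- some short exchange has been atypical;
- the catch-up would make $\dim V>c_0m$;
- $\Phi>100$.

Lemma A.2 applies to every catch-up that is performed, and there are at most $2S+2$ of them. At each one, $\Phi$ increases by at most $4d^{-10}$ in conditional expectation. The maximal inequality for nonnegative supermartingales bounds the probability of the third cause of stopping by $0.03$. The first has probability $o(1)$. By (7), the second has probability at most $0.01$ if $c_2$ is small relative to $c_0$. So we stop early with probability at most $0.05$.

Since $J\ell\le m$ and $\|R\|\le d$, the two bounds of Lemma A.2 show that a block of rank $j$ increases $\|Rb\|^2$ by at most $C(1+Jj/m)$ in conditional expectation. The ranks sum to at most $c_0m$. At the end of the stopped process,

$$\mathbb E\|Rb\|^2\le C(S+c_0J)\le C(c_2+c_0)J,\tag{8}$$

where $C$ does not depend on $c_0$ or $c_2$.

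**The true resolvent is large.** Let $R_W=(I-\rho W)^{-1}$. Unconditionally $W$ is Haar, and

$$(1-\rho^2)\|R_Wb\|^2=1+2\operatorname{Re}\sum_{k\ge1}\rho^k\,b^*W^kb.$$

By phase invariance, the terms of the sum have mean zero and are orthogonal. Averaging over the direction of $b$ and using $\mathbb E|\operatorname{tr}W^k|^2=\min\{k,m\}$ (Diaconis & Evans, 2001) gives

$$\mathbb E|b^*W^kb|^2=\frac{m+\min\{k,m\}}{m(m+1)}\le\frac2m.$$

The quantity $(1-\rho^2)\|R_Wb\|^2$ therefore has mean 1 and variance at most $8J/m=o(1)$. Hence $\|R_Wb\|^2\ge J/4$ with probability $1-o(1)$.

**Conclusion.** Suppose that $e=(I-\rho W)v-b$ has norm at most $1/d$ with probability at least $0.9$. If we do not stop early, then $v\in V$ at the end, so $\bar Wv=Wv$ and

$$R(b+e)=v=R_W(b+e).$$

On success this gives $\|Rb-R_Wb\|\le2J/d\le1$. Since $J\ge1/c_2$ is large, $\|Rb\|^2\ge J/5$ with probability at least $0.8$. This contradicts (8) once $c_0$, and then $c_2$, are chosen small enough. ∎

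### B.5 Proof of Theorem 5.1

**Lower bound.** For $i\le d_*$ we have $\kappa_i\ge1$ and $i\kappa_i^\alpha\le r\kappa^\alpha$. Thus $\mathcal Q(i,\kappa_i)$ embeds in $\mathcal Q_{\alpha,r}(d,\kappa)$ by ignoring the last $d-i$ coordinates. Apply Theorem 4.1 in dimension $i$, with $K=qT$ and $N=T\min\{q/i,1\}$, and maximize over $i\le d_*\le r\kappa$.

**Upper bound.** Let $k=\lfloor\sqrt{q\Psi}\rfloor+1$. Then $k\ge2$ and $q\Psi<k^2\le4q\Psi$. If $2k>d$, interpolation takes $O(\Psi)$ iterations. Assume from now on that $2k\le d$. The definition of $\Psi$ gives $d_*\le q\Psi$ and

$$\sqrt{\kappa_i}\,(1+i/q)\le\Psi\qquad(k\le i\le d_*).\tag{9}$$

Put $\bar\kappa=\max\{\kappa_k,1\}$. Then $\sqrt{\bar\kappa}\,(1+k/q)\le3\Psi$. This follows from (9) if $k\le d_*$, and from $\bar\kappa=1$ and $k\le2q\Psi$ otherwise.

Draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times2k}$. Learn $\Omega^\top H\Omega$ by interpolation, which takes $O(k^2)$ queries and $O(\Psi)$ iterations. Define $g(y)=\min_wf(y+\Omega w)$. The minimum is attained at

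$$x(y)=y-\Omega(\Omega^\top H\Omega)^+\Omega^\top\nabla f(y),$$

and $\nabla g(y)=\nabla f(x(y))$. Computing $x(y)$ takes $4k$ simultaneous queries.

The function $g$ is a convex quadratic with minimum $f^*$, attained at every minimizer of $f$. Its Hessian is

$$H'=H^{1/2}\big(I-\Pi_{\operatorname{ran}(H^{1/2}\Omega)}\big)H^{1/2}\preceq H.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. Theorem 10.6 of Halko et al. (2011), applied to $H^{1/2}$ with target rank and oversampling both equal to $k$, gives

$$\mathbb E\|H'\|^{1/2}\le\Big(1+\sqrt{\tfrac k{k-1}}\Big)\sqrt{\lambda_{k+1}}+e\Big(\frac2k\sum_{i>k}\lambda_i\Big)^{1/2}.$$

If $k\ge r$, then $k^{-1}\sum_{i>k}\lambda_i\le\kappa_k^{1-\alpha}r\kappa^\alpha/k=\kappa_k$. If $k<r$, then $\|H'\|\le\kappa=\kappa_k$ already. In either case $\|H'\|\le C\bar\kappa$ with probability at least $3/4$.

On this event, split the eigenvalues $\lambda'_i\le\lambda_i$ of $H'$ at $k$ and $d_*$. Those beyond $d_*$ are below 1. By (9),

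$$\sum_i\min\{\lambda'_i,\sqrt{\lambda'_i}\}\le Ck\sqrt{\bar\kappa}+\sum_{k<i\le d_*}\frac{q\Psi}i+\sum_{i>d_*}\lambda_i^\alpha\le Cq\Psi\log(2r\kappa).$$

Here the last sum is either empty or at most $r\kappa^\alpha\le2d_*\le2q\Psi$.

Apply Proposition 3.2 to $g$, with $q'=\max\{q,k\}$ directions and

$$M=C\Big(\sqrt{\bar\kappa}+\frac q{q'}\Psi\log(2r\kappa)\Big).$$

Each step takes $O(q'/q)$ iterations, and $\log M=O(\log(2r\kappa))$. One run therefore takes $O(\Psi\log^6(2r\kappa))$ iterations. If its result is $\hat y$, then $x(\hat y)$ has error at most $1/16$ with probability at least $(3/4)^2>1/2$.

Return the best point among the origin and $\lceil\log_2(8\kappa)\rceil$ independent runs. The origin has error at most $\kappa/2$, so the expected error is at most $1/16+(\kappa/2)/(8\kappa)=1/8$. ∎
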